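\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ran}{\mathsf{Ran}}
\newcommand{\dist}{\mathrm{dist}}

\title{A short proof, with corrected constants, of an a priori error bound for reduced nonlinear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the \emph{a priori} state and output error bounds of Chaturantabut, Beattie, and Gugercin for structure-preserving reduction of port-Hamiltonian systems. The hypotheses are theirs: constant system matrices, a Lipschitz continuous Hamiltonian gradient, and a finite time horizon. One estimate of the internal force serves both the state and the output. One storage function then yields the integrated error directly, with no pointwise Gronwall bound in between. We recover the constants of the original preprint exactly when the reduced initial state is obtained by projection, and also when the projection is orthogonal. In all remaining cases we obtain those constants multiplied by $3/2$. A two-dimensional example shows that a correction is necessary there, for the state as well as the output.
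\end{abstract}

\begin{keywords}
nonlinear model reduction, port-Hamiltonian, a priori error bound, storage function, oblique projection
\end{keywords}

\begin{AMS}
37M05, 65L70, 93A15
\end{AMS}

\section{Introduction and Background}

A projection-based reduced model is built from subspaces that approximate the trajectories of a large dynamical system well. The reduced model follows dynamics of its own, however, and small projection errors may be amplified as it evolves. An \emph{a priori} bound limits this amplification, and so justifies choosing subspaces by their approximation quality. For nonlinear port-Hamiltonian (\textsc{nlph}) systems, such a bound was given by Chaturantabut, Beattie, and Gugercin \cite[Theorem~2.2]{CBG}. We derive it here from a dissipation inequality for the error. All references to \cite{CBG} are to the arXiv text.

\subsection{Port-Hamiltonian systems and their reduced models}
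The full-order system is
\begin{equation}\label{full}
\dot x=(J-R)\nabla H(x)+Bu(t),\qquad y=B^\top\nabla H(x),
\end{equation}
with a continuously differentiable Hamiltonian $H:\R^n\to(0,\infty)$ and constant matrices $J=-J^\top$, $R=R^\top\ge0$, and $B\in\R^{n\times m}$. Given $V_r,W_r\in\R^{n\times r}$ with $V_r^\top W_r=I_r$ and $1\le r\le n$, the reduced model of \cite{CBG} is
\begin{equation}\label{red}
\dot x_r=W_r^\top(J-R)W_r\nabla H_r(x_r)+W_r^\top Bu(t),\qquad
y_r=B^\top W_r\nabla H_r(x_r),
\end{equation}
where $H_r(x_r)=H(V_rx_r)$. It is again an \textsc{nlph} system. The subspace $\cV_r=\Ran(V_r)$ is meant to capture the state, and $\cW_r=\Ran(W_r)$ the internal force $\nabla H(x)$. We fix a horizon $T>0$ and an input $u$ integrable on $[0,T]$. Trajectories are absolutely continuous, and differential relations hold almost everywhere.

\subsection{Error bounds for reduced models}
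The theorem in question bounds the integrated squares of $x-V_rx_r$ and $y-y_r$ by the best approximation errors of the state and the force, together with the initial error. Its proof in \cite{CBG} follows the pattern of Chaturantabut and Sorensen \cite{CS}. The error is split into a projection error and a component in $\cV_r$, and a differential inequality is derived for the norm of that component. The pattern is completed by applying Gronwall's lemma, estimating the resulting convolution at each time, squaring, and integrating a second time. This last stage is not written out in \cite{CBG}. Later analyses of related models also use the splitting and a Gronwall-type inequality; see Pagliantini and Vismara \cite[Theorem~3.3]{PV} and Altmann, Karsai, and Schulze \cite{AKS}, whose argument builds on that of \cite{CBG}.

We keep the splitting and simplify the rest in two ways. First, the passage through a pointwise bound is replaced by a single integration of a function whose final value is the integrated squared error in $\cV_r$. Second, the two separate chains of inequalities that \cite{CBG} uses for the residual and the output become two instances of one inequality.

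In \S\ref{sec:bound} we prove the bounds in unsquared form, including the one fact about projectors that is needed. In \S\ref{sec:squared} the squared form of \cite{CBG} follows by the Cauchy--Schwarz inequality, with an extra factor $3/2$ only when the projection is oblique and the initial error is nonzero. The example of \S\ref{sec:example} shows that in this case the statement of \cite{CBG} is false as printed. The separate estimate for empirical interpolation in \cite[\S3.5]{CBG} is not considered here.

\section{Bounding the Error with a Storage Function}\label{sec:bound}

For a symmetric positive definite $Q\in\R^{n\times n}$, write $\langle v,v'\rangle_Q=v^\top Qv'$. The associated vector and operator norms are $\|\cdot\|_Q$, and the associated distance is $\dist_Q$. Norms without a subscript are Euclidean. For functions of time, set
\[
\|v\|_{Q,T}^2=\int_0^T\|v(t)\|_Q^2\,dt,\qquad \|v\|_{T}^2=\int_0^T\|v(t)\|^2\,dt.
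\]

\subsection{Oblique projections}
The following lemma is a form of the classical identity $\|I-E\|=\|E\|$ for nontrivial projectors, which Xu and Zikatanov \cite{XZ} applied to Petrov-Galerkin error bounds. Neither the lemma nor its proof by rescaling is new; see the survey of Szyld \cite{Szyld}.

\begin{lemma}\label{lem:proj}
If $E^2=E\ne0$, then $\|v-Ev\|_Q\le\|E\|_Q\,\dist_Q(v,\Ran(E))$ for every $v\in\R^n$.
\end{lemma}

\begin{proof}
Let $s\in\Ran(E)$, and put $a=Ev-s$ and $b=v-Ev$. Then $Ea=a$, $Eb=0$, and $a+b=v-s$, so we must show that $\|b\|_Q\le\|E\|_Q\|a+b\|_Q$. If $a=0$ or $b=0$, this holds because $\|E\|_Q\ge1$. Otherwise let $\lambda=\|b\|_Q/\|a\|_Q$. Expanding the squares shows that $\lambda a+\lambda^{-1}b$ has the same norm as $a+b$. Its image under $E$ is $\lambda a$, which has norm $\|b\|_Q$.
\end{proof}

\subsection{An \emph{a priori} bound for states and outputs}
Let $F=\nabla H$, $A=J-R$, and $P=V_rW_r^\top$. Then $P$ and $P^\top$ are projectors with ranges $\cV_r$ and $\cW_r$. The errors will be bounded in terms of
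\begin{gather*}
\varepsilon_x(t)=\dist_Q(x(t),\cV_r),\qquad \varepsilon_F(t)=\dist_Q(F(x(t)),\cW_r),\\
\cE_x=\|\varepsilon_x\|_T^2,\qquad \cE_F=\|\varepsilon_F\|_T^2,\qquad d_0=\|W_r^\top x(0)-x_r(0)\|.
\end{gather*}
The constants are those of \cite{CBG}. Let $L$ be the Lipschitz constant of $F$ in the $Q$-norm, and let
\[
\alpha=\sup_{v\ne v'}\frac{\langle v-v',G(v)-G(v')\rangle_Q}{\|v-v'\|_Q^2},\qquad G(v)=PAP^\top F(v),
\]
be the logarithmic Lipschitz constant of $G$ (see \cite{Soderlind}). Finally, set
\begin{gather*}
\beta=\|PA\|_Q\|P^\top\|_Q,\qquad \gamma=L\|P\|_Q,\qquad \delta=2\|B^\top Q^{-1}B\|\,\|P^\top\|_Q^2,\\
c_\alpha(t)=\int_0^te^{2\alpha\tau}\,d\tau,\qquad C_\alpha(t)=\int_0^tc_\alpha(\tau)\,d\tau.
\end{gather*}

\begin{theorem}\label{thm:main}
Suppose that $F=\nabla H$ is Lipschitz continuous on $\R^n$ and that $V_r^\top QV_r=V_r^\top W_r=I_r$. Then, for arbitrary initial states, the solutions of (\ref{full}) and (\ref{red}) satisfy
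\begin{align}
\|x-V_rx_r\|_{Q,T}&\le\|P\|_Q\sqrt{\cE_x}
+\beta\sqrt{C_\alpha(T)}\,\bigl(\gamma\sqrt{\cE_x}+\sqrt{\cE_F}\bigr)
+\sqrt{c_\alpha(T)}\,d_0,\label{state}\\
\|y-y_r\|_T&\le\sqrt{\delta/2}\,\bigl(\sqrt{\cE_F}+L\|x-V_rx_r\|_{Q,T}\bigr).\label{output}
\end{align}
\end{theorem}

\begin{proof}
Put $z=V_rx_r$, $\theta=Px-z$, and $D(v)=F(x)-P^\top F(v)$. Since $W_r\nabla H_r(x_r)=P^\top F(z)$, equations (\ref{full}) and (\ref{red}) give
\begin{equation}\label{erroreq}
y-y_r=B^\top D(z),\qquad \dot\theta=PA\,D(z)=G(Px)-G(z)+PA\,D(Px).
\end{equation}
Writing $D(v)=(I-P^\top)F(x)+P^\top(F(x)-F(v))$, we find from Lemma~\ref{lem:proj} that
\begin{equation}\label{force}
\|D(v)\|_Q\le\|P^\top\|_Q\bigl(\varepsilon_F+L\|x-v\|_Q\bigr).
\end{equation}
The choice $v=z$ proves (\ref{output}), because $\|B^\top D\|^2\le\|B^\top Q^{-1}B\|\,\|D\|_Q^2$. The lemma also gives $\|x-Px\|_Q\le\|P\|_Q\,\varepsilon_x$, so the choice $v=Px$, together with (\ref{erroreq}), yields
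\begin{equation}\label{onesided}
\langle\theta,\dot\theta\rangle_Q\le\alpha\|\theta\|_Q^2+g\|\theta\|_Q,
\qquad g=\beta(\gamma\varepsilon_x+\varepsilon_F).
\end{equation}

Let $w(t)=c_\alpha(T-t)$, so that $w\ge0$, $w(T)=0$, and $1+\dot w+2\alpha w=0$. For $\eta>0$, define the storage function
\[
S(t)=\eta+\int_0^t\|\theta(\tau)\|_Q^2\,d\tau+w(t)\|\theta(t)\|_Q^2.
\]
By (\ref{onesided}),
\[
\dot S\le(1+\dot w+2\alpha w)\|\theta\|_Q^2+2wg\|\theta\|_Q
=2wg\|\theta\|_Q\le2g\sqrt{w}\,\sqrt{S}.
\]
Hence $\sqrt{S(T)}\le\sqrt{S(0)}+\int_0^Tg\sqrt{w}\,dt$. Now $\|\theta(0)\|_Q=d_0$ and $\int_0^Tw\,dt=C_\alpha(T)$. Letting $\eta\to0$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{theta}
\|\theta\|_{Q,T}\le\sqrt{c_\alpha(T)}\,d_0
+\beta\sqrt{C_\alpha(T)}\,\bigl(\gamma\sqrt{\cE_x}+\sqrt{\cE_F}\bigr).
\end{equation}
Since $x-z=(x-Px)+\theta$, the triangle inequality gives (\ref{state}).
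\end{proof}

Apart from $\eta$, the value $S(t)$ is the squared error accumulated so far, plus the largest amount that (\ref{onesided}) would allow to accumulate afterwards if $g$ were switched off. Storage functions are due to Willems \cite{Willems}. The weight $w(t)$ is the observability Gramian of the scalar equation $\dot\xi=\alpha\xi$ on $[t,T]$. Gramians are familiar weights in the error analysis of balanced truncation; see Redmann \cite{RedT} for finite horizons and \cite{RedN} for one-sided Lipschitz nonlinearities. The observation made here is that this scalar weight produces both $c_\alpha(T)$ and $C_\alpha(T)$ in one step, as its initial value and its integral.

\section{Recovering the Original Constants}

The right-hand sides of the two bounds in \cite[Theorem~2.2]{CBG} are
\[
M=C_x\cE_x+C_F\cE_F+C_0d_0^2,\qquad
\widehat M=\widehat C_x\cE_x+\widehat C_F\cE_F+\widehat C_0d_0^2,
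\]
where
\begin{gather*}
C_x=(2\beta\gamma)^2C_\alpha(T)+2\|P\|_Q^2,\qquad C_F=(2\beta)^2C_\alpha(T),\qquad C_0=2c_\alpha(T),\\
\widehat C_x=\delta L^2C_x,\qquad \widehat C_F=\delta(1+L^2C_F),\qquad \widehat C_0=\delta L^2C_0.
\end{gather*}
Note that $\widehat M=\delta(\cE_F+L^2M)$.

\subsection{The squared bounds}\label{sec:squared}
The statement in \cite{CBG} is the following one, with $\kappa=1$ asserted in all cases.

\begin{corollary}\label{cor:squared}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{squared}
\int_0^T\|x-V_rx_r\|_Q^2\,dt\le\kappa M
\qquad\mbox{and}\qquad
\int_0^T\|y-y_r\|^2\,dt\le\kappa\widehat M
\end{equation}
with $\kappa=3/2$. If $x_r(0)=W_r^\top x(0)$, or if $W_r=QV_r$, they hold with $\kappa=1$.
\end{corollary}

\begin{proof}
Expand the right-hand side of (\ref{state}) as $a_1+a_2+a_3+a_4$, in the order written. Then $M=2a_1^2+4a_2^2+4a_3^2+2a_4^2$, and the Cauchy--Schwarz inequality gives
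\[
(a_1+a_2+a_3+a_4)^2\le\bigl(\tfrac12+\tfrac14+\tfrac14+\tfrac12\bigr)M.
\]
If $x_r(0)=W_r^\top x(0)$, then $a_4=0$ and the last $\frac12$ can be omitted. If $W_r=QV_r$, then $x-Px$ is $Q$-orthogonal to $\theta\in\cV_r$. By (\ref{theta}), the squared state error is then at most $a_1^2+(a_2+a_3+a_4)^2\le M$. In each case, squaring (\ref{output}) gives $\|y-y_r\|_T^2\le\delta(\cE_F+L^2\kappa M)\le\kappa\widehat M$.
\end{proof}

The weights $(2,4,4,2)$ may be replaced by any positive weights whose reciprocals sum to one, and then no extra factor appears. For instance, the weights $(6,12,4,2)$ show that the statement of \cite{CBG} also becomes true in full generality if $C_x$ and $\widehat C_x$ are tripled and the other four constants are left unchanged.

\subsection{An illustrative example}\label{sec:example}
We show that both inequalities in (\ref{squared}) can fail with $\kappa=1$. This example plays no part in the proofs above. Take $n=2$, $r=1$, $T=1$, $Q=I$, $J=0$, and
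\[
R=\begin{bmatrix}0&0\\0&10^{-3}\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
V_r=\begin{bmatrix}1\\0\end{bmatrix},\qquad
W_r=\begin{bmatrix}1\\10\end{bmatrix}.
\]
Let $H(x)=h(x_1)+\frac12(x_2+199)^2$, where
\[
h'(\xi)=\begin{cases}-\xi,&|\xi|\le25,\\ \xi-50\,\mathrm{sign}(\xi),&|\xi|\ge25.\end{cases}
\]
The function $h$ is bounded below, and we choose its additive constant so that $h\ge1$. The gradient of $H$ has Lipschitz constant $L=1$.

For the input $u\equiv1/5$, the full system has the constant solution $x\equiv(0,1)^\top$, with $F(x)=(0,200)^\top$ and $y=200$. The reduced system is
\[
\dot x_r=-\tfrac1{10}h'(x_r)+2,\qquad y_r=10\,h'(x_r).
\]
From $x_r(0)=20$, its solution is $x_r(t)=40e^{t/10}-20$, which lies between $20+4t$ and $25$ on $[0,1]$. Thus $y-y_r=400e^{t/10}$.

Here $G(v)=(-h'(v_1)/10,\,0)^\top$, $\|PA\|=1/100$, and $\|P\|^2=\|P^\top\|^2=101$. Therefore
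\begin{gather*}
\alpha=0.1,\qquad\beta^2=0.0101,\qquad\gamma^2=101,\qquad\delta=202,\\
\cE_x=1,\qquad\cE_F=40000/101<397,\qquad d_0=10.
\end{gather*}
Moreover, $c_\alpha(1)=5(e^{1/5}-1)$ lies between $1.107$ and $1.108$, and $C_\alpha(1)=5(c_\alpha(1)-1)<0.54$. It follows that
\begin{align*}
M&=202+0.0404\,C_\alpha(1)(101+\cE_F)+200\,c_\alpha(1)<202+11+222=435,\\
\widehat M&<202\,(397+435)=168064.
\end{align*}
The actual errors are larger:
\begin{align*}
\int_0^1\|x-V_rx_r\|^2\,dt&\ge\int_0^1\bigl(1+(20+4t)^2\bigr)\,dt>481,\\
\int_0^1|y-y_r|^2\,dt&=160000\,c_\alpha(1)>177000.
\end{align*}
So some factor $\kappa>1$ is needed in general. We do not claim that $3/2$ is the smallest possible one.

\section{Conclusions}
We have obtained finite-horizon state and output error bounds for reduced \textsc{nlph} systems with a Lipschitz continuous Hamiltonian gradient from one force estimate and one storage function. The argument allows oblique projections, arbitrary initial states, and any positive definite weight $Q$. It gives the constants of \cite{CBG} for projected initial states and for $Q$-orthogonal projections. In the remaining case those constants can fail, and multiplying them by $3/2$ makes both bounds valid.

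\end{document}
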